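\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\qedbox}{\hfill \ensuremath{\Box}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Sharper bounds for density-based group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In density-based group testing a set $Q$ tests positive exactly when at least $\alpha|Q|$ of its elements are defective. Gerbner, Keszegh, P\'alv\"olgyi and Wiener determined, up to an additive error of $2^{\Theta(k^2)}$, how many adaptive tests are needed to find $m$ out of at least $k$ defectives among $n$ elements. We reduce the error to $O(m+\log k)$ for $n>k/\alpha$, and to $O(m)$ for $n\ge 4ka$, where $a=\lfloor 1/\alpha\rfloor$. For $m=1$ and $n\ge 4ka$ we find the exact value. For $m=k\ge2$ and $n\ge 11ka$ the answer is $n/a-k\log_2(2^{1/a}-1)+O(k^{4/5}\log k)$. All implied constants are absolute.
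\end{abstract}

\section{Introduction}\label{intro}

Group testing goes back to Dorfman \cite{dorfman}, who proposed to screen blood samples in pools. In the classical model a single defective sample makes a pool positive, however large the pool is. Gerbner, Keszegh, P\'alv\"olgyi and Wiener \cite{gkpw} introduced a model that takes dilution into account. A number $0<\alpha<1$ is fixed, and a question is a nonempty subset $Q$ of $[n]=\{1,\dots,n\}$. It is answered \yes{} if $Q$ has at least $\alpha|Q|$ defective elements, and \no{} otherwise.

\begin{definition}
For $1\le m\le k\le n$, let $g(n,k,\alpha,m)$ be the worst-case number of questions of the best adaptive algorithm that names $m$ defectives whenever $[n]$ contains at least $k$ of them.
\end{definition}

We write $a=\lfloor 1/\alpha\rfloor$ and $\log=\log_2$, and the constants in $O(\cdot)$ are absolute. For $n\le k/\alpha$ the defectives are dense enough for binary search \cite[Theorem 1]{gkpw}. Our subject is the complementary range $n>k/\alpha$. The main theorem of \cite{gkpw} states that
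\begin{equation}\label{old}
\frac na+m\log a-c_1(k)\le g(n,k,\alpha,m)\le \frac na+m\log a+c_2(k),
\end{equation}
and its proof gives $c_1(k)=2k^2(2^{2k^2}-1)+k$ and $c_2(k)=2k+1$. The same paper solves the case $m=1$, $k\le2$, and conjectures an optimal algorithm for $m=1$ when $1/\alpha$ is an integer. We know of no later improvement of (\ref{old}). Ahlswede, Deppe and Lebedev \cite{adl} also studied the search for one of several defectives under various kinds of tests. Related models are threshold group testing \cite{damaschke} and its recent non-adaptive version with selectable thresholds \cite{tms}.

We replace $n/a$ by the least number $f(n,k)$ of disjoint questions that force a \yes{} by the pigeonhole principle. For every $n>k/\alpha$ we prove that
\[
-2m-2\le g(n,k,\alpha,m)-f(n,k)-m\log a\le 7m+\log k .
\]
For $n\ge4ka$ there is a closed formula for $f(n,k)$ and the term $\log k$ can be omitted, so the error does not depend on $k$ at all.

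The lower bound comes from rounding a fractional set of defectives, in the linear algebraic tradition of Beck and Fiala \cite{bf}. The closest earlier result is due to Bogdanov and Chelnokov \cite{bc}. They determined how many out of a given list of nonnegative vectors may be needed to collect a prescribed rational share of every coordinate, and their theorem would suffice for our exact formula for $m=1$. For larger $m$ the rounded set must also avoid every remaining output of the algorithm. We achieve this with a potential function built from products. Such potentials, and roundings that keep the coordinates nearly independent, appear in the work of Harris, Pensyl, Srinivasan and Trinh \cite{hpst} and of Bansal \cite{bansal}. The point of our lemma is that avoiding the outputs does not increase the loss per constraint.

Section \ref{bounds} contains the basic algorithms and the estimates of $f(n,k)$. The main theorem is proved in Section \ref{main}. In Section \ref{one} we find $g(n,k,\alpha,1)$ exactly in a range that includes all $n\ge4ka$. This confirms the conjecture mentioned above for all but the smallest permitted value of $\lceil n/a\rceil$. In Section \ref{all} we determine $g(n,k,\alpha,k)$ up to $o(k)$ for $n\ge11ka$. Section \ref{open} lists open problems.

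\section{Upper and lower bounds}\label{bounds}

We use two procedures from \cite{gkpw}. Call a nonempty set $A$ \emph{dense} if it has at least $\alpha|A|$ defectives. If we ask $\lfloor|A|/2\rfloor$ elements of a dense set, then either the answer is \yes{} or the rest of the set is dense. We call this step \emph{halving}. Repeating it yields a defective after at most $\lceil\log|A|\rceil$ questions.

The second procedure is the \emph{sweep} of a set $A$ with at least $m$ defectives. Ask a block of $a$ elements of $A$. If the answer is \no, discard the block. If it is \yes, find a defective in the block by ordinary binary search and remove only this element from $A$. When at most $a$ elements are left, use binary search directly.

\begin{lemma}\label{sweep}
The sweep finds $m$ defectives with at most $|A|/a+m(\log a+2)$ questions. If $a\ge2$ and a defective outside $A$ is known, then $2|A|/(3a)+m(\log a+3)$ questions suffice.
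\end{lemma}

\begin{proof}
At most $|A|/a$ blocks are discarded, and each defective costs at most $1+\lceil\log a\rceil$ questions. For the second statement use blocks of size $2a-1\ge 3a/2$, and ask each together with the known defective. A question of size $2a$ is answered \yes{} exactly when it has at least two defectives. Binary search within such a block only asks sets of size at most $a$.
\qedbox\end{proof}

The \emph{capacity} of a nonempty set $Q$ is $\lceil\alpha|Q|\rceil-1$, the largest number of defectives compatible with the answer \no. The largest size of a set of capacity $c$ is
\[
\sigma(c)=\lfloor (c+1)/\alpha\rfloor\le a+(a+1)c .
\]

\begin{definition}
Let $f(n,k)$ be the least number of parts in a partition of $[n]$ whose capacities add up to at most $k-1$. The dependence on $\alpha$ is suppressed.
\end{definition}

Note that $f(n,k)\ge2$ if and only if $n>k/\alpha$. For $n\ge2$ and $k\ge2$, respectively,
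\begin{equation}\label{lip}
f(n,k)\le f(n-1,k)+1,\qquad f(n,k-1)\le f(n,k)+2 .
\end{equation}
For the first inequality add a singleton. For the second take a part of positive capacity, if there is one, and split off an $a$-set and a singleton. This lowers the total capacity, since $\alpha(a+1)>1$.

Let $\theta=1/\alpha-a$. If $\theta>0$, let $h$ be the largest integer with $h\theta<1$, and if $\theta=0$, let $h=k$. Throughout the paper
\[
s=s(k)=\lfloor (k-1)/h\rfloor .
\]
Thus $0\le s\le k-1$, and $s=0$ if $1/\alpha$ is an integer.

\begin{lemma}\label{formula}
We have $f(n,k)\ge\lceil\frac{n-s}a\rceil-k+1$. If $\lceil\frac{n-s}a\rceil\ge k+s$, then equality holds. In this case there is an optimal partition made of $s$ parts of size at most $ka+1$, one part of size at most $ka$, and $\lceil\frac{n-s}a\rceil-k-s$ parts of size at most $a$.
\end{lemma}

\begin{proof}
Since $h\lfloor(c+1)\theta\rfloor<c+1$, we have $\sigma(c)\le(c+1)a+c/h$. So if $q$ parts of total capacity at most $k-1$ cover $[n]$, then $n\le(q+k-1)a+s$. This is the lower bound.

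For the construction take $s$ parts of size at most $(h+1)a+1$, one part of size at most $(k-sh)a$, and the stated number of parts of size at most $a$. If $s\ge1$, then $h+1\le k$ and $(h+1)\theta\ge1$, so the parts of the first kind have capacity at most $h$. The total capacity is at most $sh+(k-sh-1)=k-1$, and there is room for $s+a\lceil\frac{n-s}a\rceil\ge n$ elements.
\qedbox\end{proof}

For smaller $n$ we use a linear estimate in place of a formula.

\begin{lemma}\label{line}
If $f=f(n,k)\ge2$, then there are reals $a\le b\le\gamma\le a+1$ such that $\sigma(c)\le b+\gamma c$ for every integer $c\ge0$, and $n>(f-1)b+(k-1)\gamma$.
\end{lemma}

\begin{proof}
Consider the points $(c,\sigma(c))$. Starting from $c=0$, repeatedly join the current point to a later one by a segment of maximum slope. The maximum exists: the slopes tend to $1/\alpha$, and one of them is at least $1/\alpha$, because every value of the fractional part of $(c+1)/\alpha$ is followed later by one that is not larger. We get a concave broken line with no point above it.

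Let $q=f-1$. Take a segment whose ends $c'<c''$ satisfy $c'\le(k-1)/q\le c''$, and let $b+\gamma c$ be its line. Then $\sigma(c)\le b+\gamma c$ for all $c$, whence $b\ge a$ and $\gamma\ge1/\alpha$. On $[c',c'']$ we have $b+\gamma c\le(c+1)/\alpha$, so $b\le1/\alpha\le\gamma$. From $b+\gamma c''=\sigma(c'')\le a+(a+1)c''$ we get $\gamma\le a+1$.

Write $k-1=c_1+\dots+c_q$ with integers $c_i\in[c',c'']$, at most one of which is not an endpoint. For this one $\sigma(c_i)>(c_i+1)/\alpha-1\ge b+\gamma c_i-1$, and for the others $\sigma(c_i)=b+\gamma c_i$. As $q<f$, it follows that $n\ge1+\sum_i\sigma(c_i)>qb+(k-1)\gamma$.
\qedbox\end{proof}

\section{The main theorem}\label{main}

The second part of the theorem assumes that
\begin{equation}\label{large}
\left\lceil\frac{n-s}a\right\rceil\ge k+s+\log k+2 .
\end{equation}
Both $s$ and $\log k$ are at most $k-1$, so (\ref{large}) holds whenever $n\ge4ka$.

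\begin{theorem}\label{maintheorem}
For all $0<\alpha<1$, $1\le m\le k$ and $n>k/\alpha$,
\[
f(n,k)+m\log a-2m-2\le g(n,k,\alpha,m)\le f(n,k)+m\log a+7m+\log k .
\]
If $n$ satisfies (\ref{large}), then
\[
-2m-2\le g(n,k,\alpha,m)-\left(\left\lceil\frac{n-s}a\right\rceil-k+1+m\log a\right)\le 7m .
\]
\end{theorem}

\begin{proof}[of the upper bounds]
Let $k'=k-m+1$ and take a partition into $f(n,k')$ parts of total capacity at most $k-m$. Ask the parts one by one, and let $A$ be the union of those answered \yes. Stop as soon as $|A|>(m-1)/\alpha$.

If this never happens, then $A$ contains at least $m$ defectives at the end, since the other parts contain at most $k-m$. If it does happen, then $A$ is dense and $|A|\le(m-1)/\alpha+k'/\alpha=k/\alpha$. In this case we halve $A$ as long as $|A|>2m/\alpha$. This takes at most $\lceil\log k\rceil$ questions, and $A$ remains a dense set of size greater than $(m-1)/\alpha$.

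Either way we reach a set of size at most $2m/\alpha$ with at least $m$ defectives. Now $m\log a+5m$ further questions suffice. For $a=1$ we ask the at most $4m$ elements separately, and for $a\ge2$ we apply Lemma \ref{sweep}, using $1/\alpha<3a/2$. By (\ref{lip}) we have $f(n,k')\le f(n,k)+2m-2$, and the first upper bound follows.

Suppose that (\ref{large}) holds. Since $s(k')\le s(k)$, we may use the partition of Lemma \ref{formula} for $k'$, in the order given there. Its last $\lceil\log k\rceil$ parts have size at most $a$. If we stop at one of these, then $|A|\le m/\alpha$ and no halving is needed. So asking the parts and halving take at most $f(n,k')$ questions together. With the value of $f(n,k)$ from Lemma \ref{formula}, this gives the second upper bound.
\qedbox\end{proof}

For the lower bounds we have to show that overlapping questions do not help. We begin with a numerical fact. Write $u_+=\max(u,0)$.

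\begin{lemma}\label{excess}
Let $1\le c<r$ be integers, and let $X$ be a sum of $r$ independent $0$--$1$ variables with $\E X\le c-(r-2)/4$. Then $\E(X-c)_+\le1/4$.
\end{lemma}

\begin{proof}
Let $r\ge7$ and $t=(r+2)/r$. Every integer $u$ satisfies $u_+\le e^{t(u-1)}$, and Hoeffding's lemma \cite{hoeffding} says that $\E e^{t(X-\E X)}\le e^{rt^2/8}$. Hence
\[
\E(X-c)_+\le e^{-t(r+2)/4+rt^2/8}=e^{-(r+2)^2/(8r)}\le e^{-81/56}<1/4 .
\]
For $r\le6$, Maclaurin's inequality gives
\[
\E(X-c)_+\le\E\binom X{c+1}\le\binom r{c+1}\left(\frac{4c+2-r}{4r}\right)^{c+1}.
\]
For $r=2,3,4,5,6$ the maximum of the right side over $1\le c<r$ is $\frac14$, $\frac{343}{1728}$, $\frac{27}{128}$, $\frac{6561}{32000}$, $\frac3{16}$, respectively.
\qedbox\end{proof}

The next lemma is the heart of the proof. Fix $1/2\le w\le1$, put $\tau=w-1/4$, and let
\[
\phi(y)=\begin{cases}1-(1-y/\tau)^2&\text{if }0\le y\le\tau,\\ 1&\text{if }\tau\le y\le1.\end{cases}
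\]
For a vector $x$ we write $x(Q)=\sum_{i\in Q}x_i$.

\begin{lemma}\label{rounding}
Let $Q_1,\dots,Q_q$ be subsets of a finite set $S$, let $c_1,\dots,c_q\ge0$ be integers, and let $\cM$ be a finite list of subsets of $S$. Suppose that $x\in[0,1]^S$ satisfies $x(Q_j)\le c_j+w$ for all $j$, and
\[
\Phi(x):=\sum_{M\in\cM}\prod_{i\in M}\phi(x_i)<1 .
\]
Then there is a set $D\subseteq S$ that contains no member of $\cM$, has $|D\cap Q_j|\le c_j$ for all $j$, and has size at least $x(S)-wq-\tau$.
\end{lemma}

\begin{proof}
We use induction on $|S|+q$. Since $\Phi(x)<1$, no member of $\cM$ is empty, which settles the case $S=\emptyset$. Consider all vectors of $[0,1]^S$ with the same values $x(S),x(Q_1),\dots,x(Q_q)$. By compactness we may assume that $x$ minimizes $\Phi$ among them and, subject to this, maximizes $\sum_ix_i^2$.

In three situations the induction hypothesis applies at once.
\begin{itemize}
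\item If some $c_j=0$, delete the $j$th constraint, the elements of $Q_j$, and the members of $\cM$ meeting $Q_j$. Then $q$ drops by one and $x(S)$ by at most $w$.
\item If some $x_i=0$, delete $i$ and the members of $\cM$ containing it.
\item If all $c_j\ge1$ and some $x_i=1$, lower $c_j$ by one whenever $i\in Q_j$, and remove $i$ from $S$, from the $Q_j$ and from the members of $\cM$. This leaves $\Phi(x)$ unchanged. Add $i$ to the set obtained by induction.
\end{itemize}
So let all $c_j\ge1$ and all $x_i\in(0,1)$. We claim that
\begin{equation}\label{mass}
\sum_{i\in S}\min(x_i,\tau)\le\tau(q+1).
\end{equation}

Let $V$ be the space of vectors $v\in\mathbb R^S$ with $v(S)=v(Q_1)=\dots=v(Q_q)=0$, so that $\dim V\ge|S|-q-1$. Let $U$ be the set of those $i$ that have $x_i<\tau$ and lie in a member of $\cM$. Put $\Psi(y)=\sum_M\prod_{i\in M\cap U}\phi(y_i)$. For $v\in V$ and small $|t|$,
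\begin{equation}\label{localmin}
\Psi(x+tv)\ge\Phi(x+tv)\ge\Phi(x)=\Psi(x).
\end{equation}
If a nonzero $v\in V$ vanished on $U$, then both vectors $x\pm tv$ would minimize $\Phi$, and one of them would have a larger sum of squares than $x$. Hence restriction to $U$ is injective on $V$.

Let $\pi_M=\prod_{i\in M}\phi(x_i)>0$. For $i\in U$ define
\[
d_i=\sum_{M\ni i}\pi_M>0,\qquad u_i=\frac{\phi'(x_i)}{\phi(x_i)}\,v_i,\qquad \eta_i=1-\frac{\phi(x_i)\phi''(x_i)}{\phi'(x_i)^2}.
\]
With $y=x_i/\tau\in(0,1)$ we have $\eta_i=1+\frac{y(2-y)}{2(1-y)^2}\ge\frac1{1-y}$. By (\ref{localmin}) the second derivative of $\Psi(x+tv)$ at $t=0$ is nonnegative, that is,
\[
\sum_M\pi_M\Bigl(\sum_{i\in M\cap U}u_i\Bigr)^2\ge\sum_{i\in U}d_i\eta_iu_i^2\qquad\text{for all }v\in V.
\]
In the variables $z_i=\sqrt{d_i\eta_i}\,u_i$ the left side is a positive semidefinite form on $\mathbb R^U$ with trace $\sum_{i\in U}1/\eta_i$. The form is at least $\sum_iz_i^2$ on a subspace of dimension $\dim V$, so its trace is at least $\dim V$. Therefore
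\[
|S|-q-1\le\sum_{i\in U}\frac1{\eta_i}\le\sum_{i\in U}\Bigl(1-\frac{x_i}\tau\Bigr).
\]
This says that $\tau|S\setminus U|+x(U)\le\tau(q+1)$, and (\ref{mass}) follows.

Now form a random set $R$ by taking each $i$ independently with probability $(x_i-\tau)_+$. By (\ref{mass}), $\E|R|\ge x(S)-\tau(q+1)$. Every $i\in R$ has $\phi(x_i)=1$, and $\Phi(x)<1$, so $R$ contains no member of $\cM$. Fix $j$ and let $r$ be the number of $i\in Q_j$ with $x_i>\tau$. If $r\le c_j$, then $R$ satisfies the $j$th constraint. Otherwise, as $\tau\ge1/4$,
\[
\E|R\cap Q_j|\le c_j+w-r\tau=c_j+\frac14-(r-1)\tau\le c_j-\frac{r-2}4,
\]
and Lemma \ref{excess} gives $\E(|R\cap Q_j|-c_j)_+\le1/4$. Deleting the excess elements from each $R\cap Q_j$, we get a set $D$ that satisfies all the constraints and has expected size at least $x(S)-\tau(q+1)-q/4=x(S)-wq-\tau$.
\qedbox\end{proof}

\begin{proposition}\label{key}
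Let $n\ge k$, and let $q$ arbitrary questions be given.
\begin{enumerate}
\item[(i)] If $q\le f(n,k)-1$, then for some $k$-set of defectives all the answers are \no.
\item[(ii)] If $q\le f(n,k)-2$ and $\cM$ consists of fewer than $(a/4)^m$ sets of size $m$, then this $k$-set can be chosen to contain no member of $\cM$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $f=f(n,k)\ge2$. Take $b$ and $\gamma$ from Lemma \ref{line}. Let $S=[n]$, $w=b/\gamma\in[1/2,1]$, and $x_i=1/\gamma$ for all $i$. A question $Q_j$ of capacity $c_j$ has $x(Q_j)\le c_j+w$, and
\[
x(S)-wq>k-1+w(f-1-q).
\]
In (ii) this gives $x(S)-wq-\tau>k-1$. Also $\tau\ge w/2$, so $\phi(1/\gamma)\le2/(\gamma\tau)\le4/a$ and $\Phi(x)<1$. Any $k$ elements of the set provided by Lemma \ref{rounding} will do.

For (i) apply Lemma \ref{rounding} to $L$ disjoint copies of the system, with $\cM$ empty. In some copy $D$ has at least $x(S)-wq-\tau/L$ elements, which exceeds $k-1$ for large $L$.
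\qedbox\end{proof}

\begin{corollary}\label{single}
If $\ell\ge0$ is an integer and $n-2^\ell\ge k$, then $g(n,k,\alpha,1)\ge f(n-2^\ell,k)+\ell$.
\end{corollary}

\begin{proof}
Let $q=f(n-2^\ell,k)-1$, and suppose that an algorithm asks at most $q+\ell$ questions. Answer \no{} to the first $q$ of them, or until it stops. At most $2^\ell$ outputs remain, so some set $S$ of size $n-2^\ell$ avoids them all. Intersecting a question with $S$ does not increase its capacity. By Proposition \ref{key}(i), some $k$-subset of $S$ is consistent with our answers. On this set of defectives the algorithm errs.
\qedbox\end{proof}

\begin{proof}[of the lower bounds in Theorem \ref{maintheorem}]
Let $T=g(n,k,\alpha,m)$ and $q=f(n,k)-2\ge0$. Corollary \ref{single} with $\ell=0$ and (\ref{lip}) show that $T>q$. Answer \no{} to the first $q$ questions of an optimal algorithm, or until it stops. At most $2^{T-q}$ outputs remain, and every $k$-set consistent with the answers contains one of them. By Proposition \ref{key}(ii), $2^{T-q}\ge(a/4)^m$. This is the first lower bound, and the second follows from Lemma \ref{formula}.
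\qedbox\end{proof}

\noindent\emph{Remark.} Lemma \ref{formula} gives $f(n,k)\ge n/a-2k+2$. So for $n>k/\alpha$ the bound (\ref{old}) holds with $c_1(k)=4k$. The next theorem shows that linear growth is necessary.

\section{The case $m=1$}\label{one}

\begin{theorem}\label{exact}
Let $\ell=\lceil\log a\rceil$. If $n$ satisfies (\ref{large}), then
\[
g(n,k,\alpha,1)=\left\lceil\frac{n-s-2^\ell}a\right\rceil-k+1+\ell .
\]
\end{theorem}

\begin{proof}
Put $n'=n-2^\ell$. As $2^\ell<2a$, we have $\lceil\frac{n'-s}a\rceil\ge k+s+\log k$, and in particular $n'\ge k$. By Lemma \ref{formula} the claimed value is $f(n',k)+\ell$, and $f(n',k)\ge s+1+\lceil\log k\rceil$. Corollary \ref{single} gives the lower bound.

For the upper bound put $2^\ell$ elements aside, partition the rest as in Lemma \ref{formula}, and ask the parts in that order. If all answers are \no, then one of the elements put aside is defective. Binary search finds it with $\ell$ questions, each of size at most $a$. After a \yes{} on a part of size at most $a$, again $\ell$ questions suffice. After a \yes{} on one of the first $s+1$ parts we use halving. It takes at most $\lceil\log k\rceil+\ell+1$ questions for the first $s$ parts, and at most $\lceil\log k\rceil+\ell$ for the next one. The total is then at most $s+1+\lceil\log k\rceil+\ell\le f(n',k)+\ell$.
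\qedbox\end{proof}

Suppose that $1/\alpha$ is an integer. The algorithm of \cite[Theorem 6]{gkpw} asks a set of size $ka$ and then disjoint sets of size $a$, until it gets a \yes{} or only $r\in(a,2a]$ elements are left. It ends with a binary search, which takes $\lceil\log r\rceil$ questions in the latter case. Conjecture 1 of \cite{gkpw} asserts that this is optimal if $\lceil n/a\rceil\ge k+\log k+1$.

\begin{corollary}
If $1/\alpha$ is an integer and $\lceil n/a\rceil\ge k+\log k+2$, then this algorithm is optimal.
\end{corollary}

\begin{proof}
Here $s=0$, so (\ref{large}) holds. The algorithm asks at most $\lceil n/a\rceil-k-1+\lceil\log r\rceil$ questions. This is the value in Theorem \ref{exact}, because $n=(\lceil n/a\rceil-2)a+r$ and $\lceil\log r\rceil=\ell+\lceil(r-2^\ell)/a\rceil$.
\qedbox\end{proof}

In this range the bound $\lceil n/a\rceil-k+\ell$ stated in \cite{gkpw} is therefore exact if $r>2^\ell$, and too large by one otherwise. For $k\ge2$ and the one remaining value of $\lceil n/a\rceil$, Corollary \ref{single} and Lemma \ref{formula} show that it exceeds the optimum by at most one.

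\section{The case $m=k$}\label{all}

When all $k$ defectives are wanted, we can identify the term of order $m$ in Theorem \ref{maintheorem}. Let $\lambda=2^{1/a}-1$, so that $(\ln2)/a\le\lambda\le1/a$.

\begin{theorem}\label{alltheorem}
If $k\ge2$ and $n\ge11ka$, then
\[
-5\log k-5\le g(n,k,\alpha,k)-\left(\frac na+k\log\frac1\lambda\right)\le O(k^{4/5}\log k).
\]
\end{theorem}

For large $a$ the cost of a defective is thus about $\log a+\log(1/\ln2)\approx\log a+0.53$. In the range of the theorem $g(n,k,\alpha,k)-f(n,k)-k\log a\ge k-5\log k-7$, so the term $7m$ in Theorem \ref{maintheorem} cannot be replaced by $o(m)$.

Our algorithm simulates \emph{threshold questions}, which ask whether a given set has at least $t$ defectives. They are chosen at random, as in the coin weighing argument of Erd\H os and R\'enyi \cite{er}.

\begin{lemma}\label{threshold}
Let $k\ge2$, and let $A$ be known to contain exactly $d\le k$ defectives. They can be found with $\log\binom{|A|}d+O(d^{3/4}\log k)$ threshold questions on subsets of $A$, with thresholds $1\le t\le d$.
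\end{lemma}

\begin{proof}
Assume $d\ge1$ and let $L=|A|$. Put $r=0$ if $L\le4k^2$, and otherwise choose $r$ with $2k^2<L/2^r\le4k^2$. Split $A$ into $B=\lceil L/2^r\rceil\le4k^2$ blocks of size at most $2^r$. Let $v$ be the vector of the numbers of defectives in the blocks. Once $v$ is known, each defective is found with $r$ questions on initial segments of its block.

Let $2^{H_0}$ be the number of candidates for $v$, so that $H_0\le d\log B$. We have $2^{H_0+rd}\le3\binom Ld$. This is clear for $r=0$, and for $r\ge1$ it follows from
\[
2^{H_0+rd}\le\frac{(L+2^rd)^d}{d!}\le e^{1/2}\frac{L^d}{d!},\qquad \binom Ld\ge\Bigl(1-\frac{d^2}L\Bigr)\frac{L^d}{d!}\ge\frac34\cdot\frac{L^d}{d!}.
\]
So it is enough to find $v$ with $H_0+O(d^{3/4}\log k)$ questions.

Let $\cV$ be the current set of candidates, with $|\cV|=2^H\ge2$. Choose $v,v'\in\cV$ and a set $I$ of blocks, uniformly and independently. If $v$ and $v'$ differ in $i\ge1$ coordinates, then by the Littlewood--Offord lemma of Erd\H os \cite{erdos} the equality $v(I)=v'(I)$ has probability at most $\binom i{\lfloor i/2\rfloor}2^{-i}\le\min(1/2,i^{-1/2})$. Put $K=B(d+1)$. At most $K^i$ candidates differ from a given one in at most $i$ coordinates. So $v$ and $v'$ differ in more than $H/(2\log K)$ coordinates with probability at least $1-2^{-H/2}$. Hence for some fixed $I$,
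\[
\Pr(v(I)=v'(I))\le\min\left(\frac34,\ 2^{-H/2}+\sqrt{\frac{2\log K}H}\right)=:\delta^2 .
\]
No value of $v(I)$ has probability above $\delta$. Thus $\Pr(v(I)\ge t)$ is within $\delta/2$ of $1/2$ for some $1\le t\le d$, and we ask this question. Whatever the answer, $H$ drops by some $\Delta\ge1-\log(1+\delta)$. Since $\delta\le\sqrt3/2$, this gives
\[
1\le\Delta\,(1+O(\delta))\le\Delta\left(1+O\bigl(H^{-1/4}\log^{1/4}k\bigr)\right).
\]
Summing over all questions and using that $H^{-1/4}$ is decreasing, we see that their number is at most
\[
H_0+O(\log^{1/4}k)\int_0^{H_0}H^{-1/4}\,dH=H_0+O(d^{3/4}\log k),
\]
as required.
\qedbox\end{proof}

\begin{proof}[of the upper bound in Theorem \ref{alltheorem}]
For $a=1$ we ask every element. Let $a\ge2$ and $j=\lceil k^{4/5}\rceil$. Sweep $[n]$ until $j$ defectives are found. If $z$ blocks are discarded, this takes at most $z+j(\log a+2)$ questions. Put $n'=n-za$. Since $\log a\le\log(1/\lambda)$, it suffices to find $k-j$ further defectives with
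\begin{equation}\label{budget}
n'/a+(k-j)\log(1/\lambda)+O(k^{4/5}\log k)
\end{equation}
questions. If $n'\ge9ka$, the second part of Lemma \ref{sweep} does this.

Otherwise we know $za>2ka>k/\alpha$ non-defective elements. Let $A$ consist of at most $j(a-1)$ of the remaining elements, and let $1\le t\le k-j$. Add to $A$ the $j$ known defectives, and enough known non-defectives to reach size $\sigma(t+j-1)$. This size lies between $ja$ and $k/\alpha$, so it can be reached. The answer is \yes{} exactly when $A$ has at least $t$ defectives. Thus threshold questions on such sets are available.

Split the remaining elements into $N\le\lceil18k/j\rceil$ sets of size at most $j(a-1)$, and treat them in turn. For the current set $A$, let $d$ be the smaller of its number of defectives and the number still wanted. We find $d$ with $O(\log k)$ questions. If $d\ge1$, binary search on initial segments locates the $d$th defective of $A$ with $\log a+O(\log k)$ questions. Exactly $d-1$ defectives precede it, and we find them by Lemma \ref{threshold}. As $\binom{|A|}{d-1}\lambda^{d-1}\le(1+\lambda)^{|A|}=2^{|A|/a}$, the set $A$ costs at most
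\[
|A|/a+d\log(1/\lambda)+O\bigl((1+d^{3/4})\log k\bigr)
\]
questions. The numbers $d$ add up to $k-j$, so by concavity $\sum(1+d^{3/4})\le N+N^{1/4}k^{3/4}=O(k^{4/5})$. This proves (\ref{budget}).
\qedbox\end{proof}

For the lower bound we adapt the standard proof of Harris's correlation inequality \cite{harris} to a family that is not quite monotone. Correlation inequalities have been used for non-adaptive lower bounds in group testing, for instance by Aldridge \cite{aldridge}.

\begin{proof}[of the lower bound in Theorem \ref{alltheorem}]
Take an algorithm with at most $T$ questions, and run it only on inputs with exactly $k$ defectives. We may then skip all questions of size above $k/\alpha<2ka$. Consider the branch on which every answer is \no, and let $q^*$ be its length. For $q\le q^*$, let $\cF_q$ be the family of all subsets of $[n]$, of any size, that are consistent with the first $q$ answers. It is closed under taking subsets, and it has at most $2^{T-q}$ members of size $k$.

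Let $X$ contain each element independently with probability $p=\lambda/(1+\lambda)=1-2^{-1/a}$. Every $i$-set has probability $\lambda^i2^{-n/a}$. Put
\[
u_q=\Pr(X\in\cF_q,\,|X|\ge k),\quad e_q=\Pr(X\in\cF_q,\,|X|=k),\quad \varepsilon=2^{T-n/a}\lambda^k .
\]
Then $2^qe_q\le\varepsilon$. We have to prove $\varepsilon\ge1/(32k^5)$, so we may assume $\varepsilon\le1$. Let $q_1=\min(q^*,\lceil n/a\rceil)$ and $q_0=\max(0,q_1-5k^4-1)$.

\smallskip
\emph{Step 1. If $X$ is the set of defectives, then any fixed question is answered \no{} with probability at least $1/2$.}
A question of capacity $t-1$ has at most $ta+t-1$ elements. In a sequence of independent trials with success probability $p$, let $G_i$ count the failures between the $(i-1)$st and the $i$th success. The probability of \no{} is at least $\Pr(G_1+\dots+G_t\ge ta)$. Since $(1-p)^a=1/2$, the variables $\lfloor G_i/a\rfloor$ are distributed like the corresponding counts for a fair coin. Their sum is therefore at least $t$ with the probability that $2t-1$ fair tosses give at most $t-1$ successes, which is $1/2$.

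\smallskip
\emph{Step 2. We have $\Pr(X\in\cF_q)\ge2^{-q}$, and $2^{q+1}u_{q+1}\ge2^qu_q-2k\varepsilon$ for $q<q^*$.}
For a function $\xi$ of $X$, let $\partial_i\xi=\xi(X\cup\{i\})-\xi(X\setminus\{i\})$. Write $\E_i$ for the expectation conditioned on $X\cap[i-1]$. Revealing the elements one at a time, the orthogonality of martingale differences gives
\[
\operatorname{Cov}(\xi,\zeta)=p(1-p)\sum_{i=1}^n\E\bigl[\E_i(\partial_i\xi)\,\E_i(\partial_i\zeta)\bigr].
\]
Let $\zeta$ indicate the answer \no{} to question $q+1$. Then $-1\le\partial_i\zeta\le0$, so $\operatorname{Cov}(\xi,\zeta)\ge-p\sum_i\E(\partial_i\xi)_+$. If $\xi$ indicates $X\in\cF_q$, the right side is zero, and the first assertion follows from Step 1 by induction. If $\xi$ indicates that $X\in\cF_q$ and $|X|\ge k$, then $\partial_i\xi=1$ only when $X\cup\{i\}$ is a $k$-set of $\cF_q$. Hence $p\sum_i\E(\partial_i\xi)_+\le ke_q$, and $u_{q+1}\ge u_q/2-ke_q$.

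\smallskip
\emph{Step 3. We have $2^{q_0}u_{q_0}\ge1/2$.}
If $q_0=0$, this follows from Chebyshev's inequality, since $np\ge n/(2a)\ge5.5k$. Otherwise $q_0\le n/a-5k^4$. Call a question \emph{big} if its size exceeds $a$, and let $b$ of the first $q_0$ questions be big. Let $Y$ be the set of elements in none of the other $q_0-b$ questions. Then $|Y|=ya$ with $y\ge b+5k^4$, and all members of $\cF_{q_0}$ are subsets of $Y$.

Two independent uniform elements of $Y$ coincide or lie in a common big question with probability at most
\[
\frac1{ya}+b\left(\frac{2ka}{ya}\right)^2\le\frac{5k^2}y\le\frac1{k^2}.
\]
Big questions have capacity at least one, so at least half of the $k$-tuples from $Y$ form a $k$-set of $\cF_{q_0}$. With $z=ya\lambda\ge3k$, we obtain
\[
2^{n/a}e_{q_0}\ge\frac{z^k}{2\,k!}\ge\sum_{i<k}\frac{z^i}{i!}\ge2^{n/a}\Pr(X\in\cF_{q_0},\,|X|<k).
\]
Thus $u_{q_0}\ge\frac12\Pr(X\in\cF_{q_0})\ge2^{-q_0-1}$ by Step 2.

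\smallskip
\emph{Step 4. We have $2^{q_1}u_{q_1}\le2\varepsilon$.}
Let $N_i$ be the number of $i$-sets in $\cF_{q_1}$. Either $q_1=q^*$ and $N_k\le1$, or $N_k\le2^{T-n/a}$. In both cases $N_k\lambda^k\le1$. By the Loomis--Whitney inequality \cite{lw}, a set of $i$-tuples whose projections to any $k$ coordinates have size at most $P$ has size at most $P^{i/k}$. Applied to the orderings of the members of $\cF_{q_1}$, it gives $i!\,N_i\le(k!\,N_k)^{i/k}$ for $i\ge k$. As $k!^{1/k}\le(k+1)/2$,
\[
N_i\lambda^i\le(N_k\lambda^k)^{i/k}\,\frac{k!^{i/k}}{i!}\le2^{k-i}N_k\lambda^k .
\]
Summing over $i\ge k$ yields $u_{q_1}\le2e_{q_1}$, which proves this step.

\smallskip
Steps 2, 3 and 4 together give $1/2\le2\varepsilon+2k(5k^4+1)\varepsilon\le14k^5\varepsilon$.
\qedbox\end{proof}

\section{Open problems}\label{open}

Between the cases $m=1$ and $m=k$ we do not know the term of order $m$. Suppose that $1/\alpha$ is an integer and $n/(ka)$ is large. Discarding blocks until $n'$ elements remain, and then counting outputs, suggests that $g(n,k,\alpha,m)$ is within $o(m)$ of
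\[
\max_{ka\le n'\le n}\left(\frac{n-n'}a+\log\binom{n'}m-\log\binom km\right)
\]
as $m\to\infty$. We have not proved this. It would also be interesting to know whether the error in Theorem \ref{alltheorem} is $O(\log k)$ on both sides.

For $m=1$, the exact value remains open for general $k$ when $n>k/\alpha$ and (\ref{large}) fails. There Theorem \ref{maintheorem} leaves a gap of $\log k+O(1)$.

\end{document}
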